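# DISTANCE TO UNSOLVABILITY IN LINEAR OPTIMIZATION OVER BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^n$, the distance from a solvable linear semi-infinite program to unsolvability is the smaller of two quantities, which account for the loss of consistency and of boundedness. We ask when a third one, accounting for the loss of attainment, is needed. The variable ranges over a real Banach space $X$, and the coefficients are bounded. For an arbitrary index set and arbitrary uniformly small perturbations we prove a dichotomy. If $X$ is reflexive, the finite-dimensional formula persists. Otherwise every problem is at distance zero from unsolvability, even if only the objective and the right-hand side may move. Thus a single stably solvable problem forces reflexivity. For compact index spaces, with weak* continuous data and perturbations, the answer is different. There we characterize the stably solvable problems and give a three-term formula for the distance under perturbations of the objective and the right-hand side. We also characterize the spaces that carry a stably solvable problem of this kind. They include every $L_1(\mu)$, and all of them are weakly sequentially complete.

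**Key words.** distance to ill-posedness, solvability, infinite linear programming, reflexivity, James's theorem, L-embedded spaces

**AMS subject classifications.** 90C34, 90C31, 90C48, 46B10

## 1. Introduction

The size of the smallest perturbation that destroys a property of an optimization problem is a basic measure of its conditioning. For consistency, this size is known for conic systems [7], [13], [14] and for semi-infinite systems [4]. For the existence of optimal solutions in $\mathbb R^n$ it was found by Cánovas, López, Parra, and Toledo [5].

A problem can cease to be solvable in three ways: it may become inconsistent, it may become unbounded, or its optimal value may remain finite without being attained. All three occur in semi-infinite programming, yet the formula in [5] has terms only for the first two. This paper asks which features of the decision space and of the index set are responsible for the absence of a third term.

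We consider problems of the form

$$
(1)\qquad \pi:\quad \text{Inf } c(x)\quad \text{s.t.}\quad a_t(x)\ge b_t,\ t\in T,
$$

where $x$ belongs to a real Banach space $X\ne\{0\}$ and $c,a_t\in X^*$. The index space $T$ is nonempty, compact, and Hausdorff, $b\in C(T)$, and $t\mapsto a_t$ is weak* continuous. Equivalently, $(Ax)(t):=a_t(x)$ defines a bounded operator $A:X\to C(T)$, and the constraints read $Ax\ge b$. The *parameter space* $\Pi$ consists of all the triples $\pi=(c,A,b)$ with $X$ and $T$ fixed, and it carries the distance

$$
(2)\qquad \delta(\pi_1,\pi):=\max\Big\{\|c^1-c\|,\ \sup_t\|a^1_t-a_t\|,\ \sup_t|b^1_t-b_t|\Big\}.
$$

This model contains the one in which the index set $I$ has no structure and each constraint is perturbed independently, as in [3] and [5], provided that the coefficients are bounded. Indeed, $\ell_\infty(I)=C(\beta I)$, so taking $T=\beta I$ gives the same problems and the same distances. We call this the *unstructured case*. Note that the isolated points of $\beta I$ are dense.

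We write $F$ and $v$ for the feasible set and the optimal value of $\pi$, and $F_1$ and $v_1$ for those of $\pi_1=(c^1,A_1,b^1)$. The problems with finite optimal value form the set $\Pi_b$, and those with an optimal solution form $\Pi_s$. A perturbation is *canonical* if it leaves $A$ unchanged. We study the distances

$$
\delta_u(\pi):=\delta(\pi,\Pi\setminus\Pi_s),\qquad \delta_u^c(\pi):=\inf\{\delta(\pi_1,\pi)\mid \pi_1\notin\Pi_s,\ A_1=A\},
$$

which satisfy $\delta_u\le\delta_u^c$. We call $\pi$ *stably solvable* if $\delta_u(\pi)>0$. In the unstructured case with $X=\mathbb R^n$, [5, Thm. 2] gives, for solvable $\pi$,

$$
(3)\qquad \delta_u(\pi)=\rho(\pi):=\min\{\rho_P(\pi),\rho_D(\pi)\},
$$

where $\rho_P$ and $\rho_D$ are the primal and dual distances recalled in section 2.

James's theorem [9] produces unattained infima in every nonreflexive space, but it does not locate them near a given problem. In fact, every Banach space can be renormed so that the norm attaining functionals have interior points [2]. Hence stability with respect to $c$ alone imposes no restriction on $X$. Our main finding is that stability with respect to $c$ and $b$ together is very restrictive, to an extent that depends on $T$.

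Section 3 states the main result (Theorem 1), characterizes stable solvability (Theorem 2), and gives a formula for $\delta^c_u$ in terms of the nominal data (Theorem 3). Section 4 shows that one stably solvable problem forces $X$ to be reflexive when the isolated points of $T$ are dense (Theorem 4), and that this hypothesis is sharp for metrizable $T$ (Theorem 5). Section 5 characterizes the spaces that carry a stably solvable problem for some $T$ (Theorem 6). Section 6 contains examples, among them a problem whose distance to unsolvability is $1$ in $\mathbb R^n$, is $1/3$ in $\ell_1$ under continuous perturbations, and is $0$ in $\ell_1$ under arbitrary ones. Section 7 compares the results with earlier work.

## 2. Preliminaries

We regard $X$ as a subspace of $X^{**}$, and $B$ denotes its closed unit ball. The cone of nonnegative Radon measures on $T$ is $\mathcal M$. For $\lambda\in\mathcal M$ we write $\lambda(g)=\int g\,d\lambda$, so that $\|\lambda\|=\lambda(1)$ and $(A^*\lambda)(x)=\lambda(Ax)$. A *Slater point* is an $\hat x$ with $A\hat x-b\ge\sigma$ for some constant $\sigma>0$.

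Let $H\subset X^*\times\mathbb R$ be the weak* closed convex hull of $\{(a_t,\beta)\mid t\in T,\ \beta\le b_t\}$, and let $Z^-\subset X^*$ be that of $\{a_t\mid t\in T\}\cup\{-c\}$. These are the closed counterparts of the sets used in [5]. With the maximum norm on $X^*\times\mathbb R$, the separation theorem gives

$$
(4)\qquad \rho_P(\pi):=d(0,H)=\sup\Big\{\min_t\,(a_t(x)-sb_t)\ \Big|\ s\ge0,\ \|x\|+s\le1\Big\},
$$

$$
(5)\qquad \rho_D(\pi):=d(0,X^*\setminus Z^-)=\inf_{\|h\|=1}\max\Big\{0,\ c(h),\ \max_t\,(-a_t(h))\Big\}.
$$

Both functions are 1-Lipschitz on $\Pi$, so $\Omega:=\{\pi\mid\rho(\pi)>0\}$ is open. By (4), $\rho_P(\pi)>0$ if and only if there is a Slater point. By (5),

$$
(6)\qquad \rho_D(\pi)\|x\|\le\max\{c(x),\|b\|\}\quad\text{for all }x\in F.
$$

The next three propositions collect standard facts.

PROPOSITION 1 (see [11, sect. 8.3]). *Let $D$ be a convex subset of a vector space, and let $f:D\to\mathbb R$ and $G:D\to Y$ be affine, where $Y$ is a normed space ordered by a convex cone. Suppose that $G$ takes a value interior to this cone and that $m:=\inf\{f(z)\mid z\in D,\ G(z)\ge0\}$ is finite. Then there is a positive $y^*\in Y^*$ such that $f-y^*\circ G\ge m$ on $D$.*

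In particular, a problem in $\Pi_b$ with a Slater point has an *optimal multiplier*, that is, a $\lambda\in\mathcal M$ with $A^*\lambda=c$ and $\lambda(b)=v$.

PROPOSITION 2. *Let $\pi\in\Pi$.*

(i) $\delta(\pi,\Pi\setminus\Pi_b)=\rho(\pi)$.

(ii) *If $\pi$ has a Slater point and every functional near $c$ is bounded below on $F$, then $\pi\in\Omega$.*

*Proof.* (i) By (6), $\Omega\subset\Pi_b$, and the Lipschitz property gives "$\ge$."

If $r>\rho_D(\pi)$, take a unit vector $h$ with $c(h)<r$ and $Ah\ge-r$, and a unit functional $u$ with $u(h)=1$. Replacing $c$ by $c-ru$ and $a_t$ by $a_t+ru$ makes $h$ a recession direction of negative cost. The new problem is therefore not in $\Pi_b$.

If $r>\rho_P(\pi)$, take $(a,\beta)\in H$ of norm less than $r$ and a small $\theta>0$. A solution of $(a_t-a)(x)\ge b_t-\beta+\theta$, $t\in T$, would satisfy $(a'-a)(x)\ge\beta'-\beta+\theta$ for all $(a',\beta')\in H$. This fails at $(a,\beta)$, so the new system is inconsistent.

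(ii) On a level set $\{x\in F\mid c(x)\le\alpha\}$ every sufficiently small functional is bounded below. The level set is therefore bounded, by the uniform boundedness principle. If $\rho_D(\pi)=0$, there are unit vectors $h_k$ with $c(h_k)\le1/k$ and $Ah_k\ge-1/k$. The points $\hat x+\sigma kh_k$ then form an unbounded sequence in one level set, a contradiction. □

For $\pi\in\Omega$ and $\eta>0$ we consider the set of approximate multipliers

$$
\Lambda_\eta(\pi):=\{\lambda\in\mathcal M\mid \|A^*\lambda-c\|\le\eta,\ \lambda(b)\ge v-\eta\}.
$$

PROPOSITION 3. *Let $\pi\in\Omega$ and $\eta>0$. The set $\Lambda_\eta(\pi)$ is bounded, and it contains the optimal multipliers of all the problems sufficiently close to $\pi$.*

*Proof.* For $\lambda\in\Lambda_\eta(\pi)$ we have $\sigma\|\lambda\|\le\lambda(A\hat x-b)\le c(\hat x)-v+\eta(1+\|\hat x\|)$.

Let $\pi_k\to\pi$, and take $x_k\in F_k$ with $c^k(x_k)\le v_k+1/k$. Since $\hat x\in F_k$ for large $k$, (6) shows that $(x_k)$ is bounded. If $\lambda$ is an optimal multiplier of $\pi$, then $c^k(x_k)=\lambda(Ax_k)+o(1)\ge\lambda(b)+o(1)$. Hence $\liminf v_k\ge v$.

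Any optimal multipliers $\lambda_k$ of $\pi_k$ eventually satisfy $\frac\sigma2\|\lambda_k\|\le c^k(\hat x)-v_k$, so they are bounded. It follows that $A^*\lambda_k\to c$ and $\liminf\lambda_k(b)\ge v$. □

We now introduce the quantity that governs attainment. For $\xi\in X^{**}$ and $\lambda\in\mathcal M$, put

$$
G(\xi):=\{g\in C(T)\mid \mu(g)\le\xi(A^*\mu)\text{ for all }\mu\in\mathcal M\},\qquad \ell_\xi(\lambda):=\sup_{g\in G(\xi)}\lambda(g),
$$

$$
(7)\qquad \Gamma(\lambda,\xi):=\xi(A^*\lambda)-\ell_\xi(\lambda)\ge0,\qquad \gamma_A(\lambda):=\inf\{\Gamma(\lambda,\xi)\mid d(\xi,X)=1\}.
$$

Thus $\Gamma(\lambda,\xi)$ is the error, as measured by $\lambda$, in approximating $A^{**}\xi$ from below by continuous functions. If $X$ is reflexive, then $\gamma_A\equiv+\infty$. For $\pi\in\Omega$ we set

$$
\gamma(\pi):=\lim_{\eta\downarrow0}\ \inf\{\gamma_A(\lambda)\mid\lambda\in\Lambda_\eta(\pi)\}.
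$$

LEMMA 1. *The following statements hold.*

(i) *$G(\xi)$ is closed under finite maxima and contains the constant $-\|A\|\|\xi\|$. Every $g\in G(\xi)$ satisfies $g(t)\le\xi(a_t)$ for all $t$.*

(ii) *$\ell_\xi$ and $\Gamma(\cdot,\xi)$ are additive and positively homogeneous on $\mathcal M$. Moreover, $\Gamma(\lambda,x+\tau\xi)=\tau\Gamma(\lambda,\xi)$ for $x\in X$ and $\tau>0$.*

(iii) $\gamma_{A_1}(\lambda)\ge\gamma_A(\lambda)-2\|A_1-A\|\|\lambda\|$.

(iv) *If $\pi$ has a Slater point, the weak\* closure of $F$ in $X^{**}$ is $\{\xi\mid b\in G(\xi)\}$.*

(v) *If $\pi\in\Omega$ has an optimal multiplier $\lambda$ with $\gamma_A(\lambda)>0$, then $\pi\in\Pi_s$.*

*Proof.* (i) Given $g_1,g_2\in G(\xi)$, split $\mu$ into its restrictions to $\{g_1\ge g_2\}$ and to the complement. This shows that $\max\{g_1,g_2\}\in G(\xi)$. The second assertion is clear, and the third follows by taking Dirac measures.

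(ii) Additivity holds because $G(\xi)$ is directed upward. For the last assertion, note that $G(x+\tau\xi)=Ax+\tau G(\xi)$.

(iii) Put $e:=\|A_1-A\|\|\xi\|$. If $g$ belongs to the set $G(\xi)$ formed with $A_1$, then $g-e$ belongs to the one formed with $A$. So passing from $A$ to $A_1$ lowers $\Gamma(\lambda,\xi)$ by at most $2e\|\lambda\|$. By (ii), we may take $\|\xi\|$ arbitrarily close to $d(\xi,X)$.

(iv) The set in question is weak* closed and contains $F$. Conversely, let $b\in G(\xi)$, and let $u\in X^*$ be bounded below on $F$. An optimal multiplier $\mu$ of $(u,A,b)$ gives $\xi(u)\ge\mu(b)=\inf_Fu$. Hence $\xi$ cannot be strictly separated from $F$.

(v) A minimizing sequence is bounded by (6). Any weak* cluster point $\xi$ satisfies $b\in G(\xi)$ and $\xi(A^*\lambda)=v=\lambda(b)$. Thus $\Gamma(\lambda,\xi)=0$, which forces $\xi\in X$. Then $\xi$ is an optimal solution. □

## 3. Distance to unsolvability

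By a *gauge* on $X$ we mean a function $p(x)=\max_{f\in Q}f(x)$, where $Q\subset X^*$ is convex, is weak* compact, and has $0$ in its norm interior. The symmetric gauges are the equivalent norms. We extend $p$ to $X^{**}$ by $p(\xi):=\sup_{f\in Q}\xi(f)$.

We call $p$ an *L-gauge* if there is $\kappa>0$ such that, for every $\xi\in X^{**}$, some $x\in X$ satisfies

$$
(8)\qquad p(\xi-y)\ \ge\ p(x-y)+\kappa\,d(\xi,X)\quad\text{for all }y\in X.
$$

Recall that $X$ is *L-embedded* if $X^{**}$ is the $\ell_1$-sum of $X$ and a closed subspace. Reflexive spaces, the spaces $L_1(\mu)$, and the preduals of von Neumann algebras are examples [8, Chap. IV]. The norm of such a space satisfies (8) with $\kappa=1$, where $x$ is the component of $\xi$ in $X$.

Our main result draws on Theorems 2, 4, and 6.

THEOREM 1. *Let $X\neq\{0\}$ be a real Banach space.*

(i) *If $X$ is reflexive, then $\delta_u(\pi)=\rho(\pi)$ for every $T$ and every $\pi\in\Pi$.*

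(ii) *If $X$ is not reflexive and the isolated points of $T$ are dense, as in the unstructured case, then $\delta_u(\pi)=\delta^c_u(\pi)=0$ for every $\pi\in\Pi$.*

(iii) *There exist a compact Hausdorff space $T$ and a problem $\pi$ on $X$ with $\delta_u(\pi)>0$ if and only if $X$ admits an L-gauge. In that case $X$ is weakly sequentially complete.*

*Proof.* (i) By Lemma 1(v), $\Omega\subset\Pi_s\subset\Pi_b$. The first inclusion and the Lipschitz property of $\rho$ give $\delta_u\ge\rho$. The second inclusion and Proposition 2(i) give $\delta_u\le\rho$.

(ii) Combine Theorems 2 and 4(i).

(iii) Combine Theorems 6 and 4(ii). □

We begin with a local form of James's theorem. Its proof follows the method of James [9], Pryce [12], and Simons [17], with a perturbing function as in [16]. We give it in full because we need this particular estimate without any separability assumption.

LEMMA 2. *Let $D\subset X$ be nonempty and bounded, $c\in X^*$, and $r>0$. Suppose that every $c^1$ with $\|c^1-c\|\le2r$ attains its infimum on $D$. Then every $\xi$ in the weak\* closure of $D$ in $X^{**}$ satisfies*

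$$
r\,d(\xi,X)\le\xi(c)-\inf_Dc .
$$

*Proof.* Put $\varphi:=c-\inf_Dc$, which is nonnegative on $D$. If the inequality fails, choose $\eta$ and $\theta$ with $\xi(c)-\inf_Dc<\eta<\theta<r\,d(\xi,X)$.

For a finite-dimensional $E\subset X$, the restriction of $\xi$ to $E^\perp$ has norm $d(\xi,E)\ge d(\xi,X)$. We can therefore choose alternately $u_j\in X^*$ and $x_k\in D$ so that

$$
\|u_j\|\le r,\quad \xi(u_j)>\theta,\quad \varphi(x_k)<\eta,\quad u_j(x_k)=0\ \ (k<j),\quad u_j(x_k)>\theta\ \ (k\ge j).
$$

For a bounded function $h$ on $D$, put $S(h):=\sup_D(h-\varphi)$. Let $W$ be the closed span of the $u_j$. We claim that $(u_j)$ has a subsequence whose pointwise lower and upper limits $\underline u$ and $\overline u$ satisfy

$$
(9)\qquad S(h-\underline u)=S(h-\overline u)\quad\text{for all }h\in W.
$$

Let $(h_m)$ be dense in $W$, with each term repeated infinitely often. At step $m$, let $\underline u_m$ be the lower limit of the current subsequence. Choose $y_m\in D$ at which $h_m-\underline u_m-\varphi$ is within $1/m$ of its supremum. Then pass to a further subsequence along which $u_j(y_m)\to\underline u_m(y_m)$. The diagonal subsequence satisfies $\underline u\ge\underline u_m$ and $\overline u(y_m)=\underline u_m(y_m)$, so $S(h_m-\overline u)\ge S(h_m-\underline u)-1/m$. Since $\underline u\le\overline u$ and $S$ is Lipschitz, (9) follows. We keep this subsequence from now on.

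Let $C_i$ be the norm closed convex hull of $\{u_j\mid j\ge i\}$, and put $q(h):=S(h-\underline u)$. For $h\in C_1$ we have $\liminf_kh(x_k)\ge\theta$, while $\underline u(x_k)=0$ for all $k$. Hence $q\ge\varepsilon:=\theta-\eta$ on $C_1$.

Starting from $z_0:=0$, choose $g_i\in C_i$ with

$$
q(z_{i-1}+2^{1-i}g_i)\le\inf_{g\in C_i}q(z_{i-1}+2^{1-i}g)+\varepsilon4^{-i},
$$

and set $z_i:=z_{i-1}+2^{-i}g_i$. The functionals $w_i:=\sum_{j\ge i}2^{i-1-j}g_j\in C_i$ satisfy

$$
w_1=z_{i-1}+2^{1-i}w_i,\qquad w_{i+1}=2w_i-g_i .
$$

Let $w$ be a weak* cluster point of $(w_i)$. Then $\underline u\le w\le\overline u$ on $D$, so $S(w_1-w)=q(w_1)$ by (9). As $\|w_1-w\|\le2r$, the supremum $S(w_1-w)$ is attained at some $y\in D$. Since $\underline u\le w$, the supremum $q(w_1)$ is attained at $y$ as well. The choice of $g_i$ now gives

$$
(z_{i-1}+2^{1-i}g_i-\underline u-\varphi)(y)\le q(w_1)+\varepsilon4^{-i}=(z_{i-1}+2^{1-i}w_i-\underline u-\varphi)(y)+\varepsilon4^{-i}.
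$$

Thus $g_i(y)\le w_i(y)+\varepsilon2^{-i-1}$, that is, $w_{i+1}(y)\ge w_i(y)-\varepsilon2^{-i-1}$. Summing, we get $w(y)\ge w_1(y)-\varepsilon/2$. This contradicts $w_1(y)-w(y)=q(w_1)+\varphi(y)\ge\varepsilon$. □

PROPOSITION 4. *Suppose that $\delta_u^c(\pi)>0$. Then $\pi\in\Omega$. Moreover, if $0<3r<\min\{\delta_u^c(\pi),\rho(\pi)\}$, then every $\pi_1=(c^1,A,b^1)$ with $\delta(\pi_1,\pi)\le r$ satisfies*

$$
(10)\qquad r\,d(\xi,X)\le\xi(c^1)-v_1\quad\text{whenever }b^1\in G(\xi).
$$

*Proof.* The system $Ax\ge b+\sigma$ is consistent for small $\sigma>0$, so Proposition 2(ii) gives $\pi\in\Omega$.

The problems $(c^2,A,b^1)$ with $\|c^2-c^1\|\le2r$ are solvable and have $\rho\ge\rho(\pi)-3r>0$. Their optimal values have a common upper bound, obtained from any fixed point of $F_1$. By (6), their optimal solutions all lie in $D:=F_1\cap NB$ for some $N$.

Let $b^1\in G(\xi)$. By Lemma 1(iv), $\xi$ is the weak* limit of a net in $F_1$. Eventually $c^1\le\xi(c^1)+1$ along this net, so by (6) it lies eventually in $D$ once $N$ is large enough. Lemma 2, applied to $D$ and $c^1$, gives (10). □

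THEOREM 2. *For $\pi\in\Pi$, the following conditions are equivalent:*

(i) $\delta_u(\pi)>0$;

(ii) $\delta_u^c(\pi)>0$;

(iii) $\rho(\pi)>0$ *and* $\gamma(\pi)>0$.

*Proof.* Clearly (i) implies (ii).

Assume (ii). Take $r$ as in Proposition 4, an optimal solution $\bar x$ of $\pi$, and $\tau:=r/(2\|A\|+1)$. Let $\eta\le r$ and $\lambda\in\Lambda_\eta(\pi)$. Let $d(\xi,X)=1$ and $g\in G(\xi)$. In estimating $\gamma_A(\lambda)$, Lemma 1(i) and (ii) allow us to suppose that $\|\xi\|\le2$ and $\|g\|\le2\|A\|$.

Put $c^1:=A^*\lambda$ and $b^1:=b+\tau g$. Then $b^1\in G(\bar x+\tau\xi)$, and $v_1\ge\lambda(b^1)$ by weak duality. Hence (10) yields

$$
r\tau\le\lambda(A\bar x-b)+\tau\big(\xi(A^*\lambda)-\lambda(g)\big).
$$

Since $\lambda(A\bar x-b)\le\eta(1+\|\bar x\|)$, we obtain $\gamma_A(\lambda)\ge r-\eta(1+\|\bar x\|)/\tau$. Thus $\gamma(\pi)\ge r$, and (iii) holds.

Assume (iii), and choose $\eta,\kappa>0$ with $\gamma_A\ge\kappa$ on $\Lambda_\eta(\pi)$. Every $\pi_1$ close enough to $\pi$ belongs to $\Omega$ and, by Proposition 3, has an optimal multiplier $\lambda_1$ in the bounded set $\Lambda_\eta(\pi)$. By Lemma 1(iii), $\gamma_{A_1}(\lambda_1)>0$ when $\|A_1-A\|$ is small. Then $\pi_1\in\Pi_s$ by Lemma 1(v), which proves (i). □

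For canonical perturbations, this criterion identifies the third term. For $x\in X$ and $\lambda\in\mathcal M$, consider the residual of the Karush–Kuhn–Tucker conditions,

$$
\operatorname{res}(x,\lambda):=\max\Big\{\|A^*\lambda-c\|,\ \max_{t\in T}\,(b_t-a_t(x)),\ \sup_{t\in\operatorname{supp}\lambda}(a_t(x)-b_t)\Big\}.
$$

We use the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

THEOREM 3. *For every $\pi\in\Pi_s$,*

$$
(11)\qquad \delta_u^c(\pi)=\min\Big\{\sup_{x\in X}\min_{t\in T}\,(a_t(x)-b_t),\ \ d(c,X^*\setminus A^*\mathcal M),\ \ \inf_{x\in X,\ \gamma_A(\lambda)=0}\operatorname{res}(x,\lambda)\Big\}.
$$

*Proof.* We first show that each term is an upper bound. Adding to $b$ a constant larger than the first term destroys consistency. If $c^1\notin A^*\mathcal M$ and $\theta>0$, then $(c^1,A,b-\theta)$ has a Slater point and no multiplier, so it is unbounded.

For the third term, let $\gamma_A(\lambda)=0$ and $e:=\operatorname{res}(x,\lambda)$. The problem $\pi_1:=(A^*\lambda,A,\min\{Ax,b+e\})$ is within $e$ of $\pi$. The point $x$ is feasible for $\pi_1$, with equality on $\operatorname{supp}\lambda$, so $\lambda$ is an optimal multiplier of $\pi_1$. Thus $\pi_1$ violates condition (iii) of Theorem 2. Hence $\delta_u^c(\pi_1)=0$ and $\delta_u^c(\pi)\le e$.

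Conversely, let $\pi_1=(c^1,A,b^1)$ be unsolvable, with $e:=\delta(\pi_1,\pi)$ smaller than the first two terms. Then $\pi_1$ has a Slater point and $c^1$ is interior to $A^*\mathcal M$. By weak duality and Proposition 2(ii), $\pi_1\in\Omega$. By Lemma 1(v), an optimal multiplier $\lambda$ of $\pi_1$ satisfies $\gamma_A(\lambda)=0$.

Given $\theta>0$, take $x\in F_1$ with $\lambda(Ax-b^1)=c^1(x)-v_1\le\theta^2$. Let $\lambda'$ be the restriction of $\lambda$ to the closed set $\{t\mid a_t(x)-b^1_t\le\theta\}$. Then $\|\lambda-\lambda'\|\le\theta$, and $\gamma_A(\lambda')=0$ because $\Gamma(\cdot,\xi)$ is additive and nonnegative. Finally, $\operatorname{res}(x,\lambda')\le e+\theta\max\{1,\|A\|\}$. So the third term is at most $e$. □

## 4. The role of the index set

The following lemma shows that a stably solvable problem has approximate multipliers avoiding any prescribed closed nowhere dense set of constraints.

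LEMMA 3. *Let $\pi$ be stably solvable, and let $U\subset T$ be open and dense. For every $\eta>0$ there is $\lambda\in\Lambda_\eta(\pi)$ with $\operatorname{supp}\lambda\subset U$.*

*Proof.* Take $r$ as in Proposition 4. The continuous functions $\phi:T\to[0,1]$ with support in $U$ form an upward directed set. For each of them put $b^\phi:=b-r(1-\phi)$. Let $v_\phi$, $x_\phi$, and $\lambda_\phi$ be the optimal value, an optimal solution, and an optimal multiplier of $(c,A,b^\phi)$.

The values $v_\phi$ increase to some $v^*\le v$. The net $(x_\phi)$ is bounded by (6), so it has a weak* cluster point $\xi$. We have $\xi(c)=v^*$, and $b^\phi\in G(\xi)$ for every $\phi$, since $Ax_\psi\ge b^\phi$ whenever $\psi\ge\phi$. By (10),

$$
r\,d(\xi,X)\le v^*-v_\phi\to0 .
$$

Thus $\xi\in X$. The continuous function $A\xi-b$ is nonnegative on $U$, and hence on $T$. So $\xi\in F$ and $v^*=v$.

Now $v_\phi=\lambda_\phi(b)-r\lambda_\phi(1-\phi)$, and $\lambda_\phi(b)\le v$ by weak duality. It follows that $\lambda_\phi(b)\to v$ and $\lambda_\phi(1-\phi)\to0$. Since $A^*\lambda_\phi=c$, the measure $\phi\lambda_\phi$ eventually belongs to $\Lambda_\eta(\pi)$. □

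THEOREM 4. *Suppose that $\Pi$ contains a stably solvable problem.*

(i) *If the isolated points of $T$ are dense, then $X$ is reflexive.*

(ii) *For any $T$, the space $X$ is weakly sequentially complete.*

*Proof.* Let $\pi$ be such a problem. By Theorem 2, there are $\eta,\kappa>0$ such that

$$
(12)\qquad \Gamma(\lambda,\xi)\ge\kappa\,d(\xi,X)\quad\text{for all }\lambda\in\Lambda_\eta(\pi),\ \xi\in X^{**}.
$$

(i) Apply Lemma 3 to the set of isolated points. The support $S$ of the resulting $\lambda$ is compact and discrete, hence finite. Given $\xi\in X^{**}$, define $g(t):=\xi(a_t)$ on $S$ and $g(t):=-\|A\|\|\xi\|$ elsewhere. This function is continuous. Splitting each $\mu\in\mathcal M$ along $S$ shows that $g\in G(\xi)$. Since $\lambda(g)=\xi(A^*\lambda)$, we have $\Gamma(\lambda,\xi)=0$, and (12) gives $\xi\in X$.

(ii) Let $\xi$ be the weak* limit of a weakly Cauchy sequence $(x_k)$, and put $f(t):=\xi(a_t)=\lim_k(Ax_k)(t)$. By dominated convergence, $\xi(A^*\mu)=\int f\,d\mu$ for all $\mu\in\mathcal M$. Hence $G(\xi)=\{g\in C(T)\mid g\le f\}$.

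Fix $\theta>0$. Let $U$ be the set of points $t$ having an open neighborhood $V_t$ on which $f$ oscillates by less than $\theta$. This set is open, and it is dense by Baire's theorem on pointwise limits of continuous functions. Take $\lambda$ from Lemma 3.

For $t\in\operatorname{supp}\lambda$, Urysohn's lemma provides a continuous $g_t\le\inf_{V_t}f$ that equals $\inf_{V_t}f$ near $t$ and equals $\inf_Tf$ outside $V_t$. In particular $g_t\le f$. By compactness, a finite maximum $g$ of these functions satisfies $g\ge f-\theta$ on $\operatorname{supp}\lambda$. Now (12) gives $\kappa\,d(\xi,X)\le\theta\|\lambda\|$. As $\Lambda_\eta(\pi)$ is bounded and $\theta$ is arbitrary, $\xi\in X$. □

*Remark* 1. By part (ii), there are no stably solvable problems on $c_0$, $C[0,1]$, or $L_\infty[0,1]$, whatever $T$ may be. By Rosenthal's theorem [15], a nonreflexive weakly sequentially complete space contains $\ell_1$. So there are none on a nonreflexive space with separable dual either.

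For metrizable $T$, the hypothesis in part (i) cannot be weakened. We use the decomposition $\ell_1^{**}=\ell_1\oplus_1c_0^\perp$. Modulo $\ell_1$, an element at distance one from $\ell_1$ is a norm-one functional $\zeta$ on $\ell_\infty$ that vanishes on $c_0$. Its value at a sequence does not change when finitely many terms are altered. Its infimum over $\Delta:=\{-1,1\}^{\mathbb N}$ is $-1$, because its norm is the total variation of the associated finitely additive measure.

THEOREM 5. *Let $T$ be compact and metrizable, and suppose that its isolated points are not dense. Then there is a stably solvable problem on $\ell_1$ indexed by $T$.*

*Proof.* Let $V\ne\emptyset$ be an open set without isolated points, and let $W_1,W_2,\dots$ be a base of nonempty open subsets of $V$. Every nonempty open subset of $V$ contains a nowhere dense Cantor set. We can therefore choose, one after another, pairwise disjoint nowhere dense Cantor sets $\Delta_j\subset W_j$. Identify each of them with $\Delta$.

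By Tietze's theorem there are continuous functions $\phi_k:T\to[-1,1]$ such that $\phi_k$ is the $k$th coordinate on each of $\Delta_1,\dots,\Delta_k$. Take a continuous $b:T\to[-1,0]$ with $b=0$ on $\Delta_1$ and $b=-1$ outside $V$. On $X=\mathbb R\oplus_1\ell_1$, which is isometric to $\ell_1$, consider

$$
\pi:\quad\text{Inf }\alpha\quad\text{s.t.}\quad\alpha+\sum_ky_k\phi_k(t)\ge b_t,\ t\in T.
$$

The point $(1,0)$ is a Slater point. The constraints indexed by $\Delta_1$ amount to $\alpha\ge\|y\|$, and they show that $v=0$ and $\rho_D(\pi)>0$. Every $\lambda\in\Lambda_\eta(\pi)$ satisfies $\|\lambda\|\ge1-\eta$ and $\lambda(T\setminus V)\le\eta$.

Let $\xi=(0,\zeta)$ with $\zeta$ as above, and let $g\in G(\xi)$. The infimum of $\xi(a_t)$ over each $\Delta_j$ is $-1$. By Lemma 1(i) and continuity, $g\le-1$ on $V$, while $g\le1$ everywhere. Hence $\lambda(g)\le-1+3\eta$. Also $\xi(A^*\lambda)\ge-\eta$, because $\xi(c)=0$. Thus $\gamma_A(\lambda)\ge1-4\eta$, and Theorem 2 applies. □

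## 5. The role of the decision space

We now leave $T$ free and characterize the spaces on which stable solvability is possible.

THEOREM 6. *The space $X$ carries a stably solvable problem, for some compact Hausdorff index space, if and only if it admits an L-gauge.*

*Proof.* We start with the "only if" part. Let $\pi$ be stably solvable, take $\eta$ and $\kappa$ as in (12), and choose $R>\sup\{\|\lambda\|\mid\lambda\in\Lambda_\eta(\pi)\}$. Put

$$
K:=\{\lambda\in\mathcal M\mid\lambda(b)\ge v-\eta,\ \lambda(1)\le R\},\qquad Q:=c-A^*K .
$$

The set $Q$ is convex and weak* compact. For small $u\in X^*$, an optimal multiplier of $(c-u,A,b)$ lies in $K$ by Proposition 3, so $u\in Q$. Hence $Q$ defines a gauge $p$. We verify (8) in three steps.

(a) We claim that

$$
(13)\qquad \ell_\zeta(\lambda)\ge\zeta(c)-p(\zeta)\quad\text{for all }\zeta\in X^{**},\ \lambda\in K.
$$

The right-hand side equals $m:=\inf_{\mu\in K}\zeta(A^*\mu)$. An optimal multiplier of $\pi$ satisfies strictly the two inequalities that define $K$. By Proposition 1, there are $\alpha,\beta\ge0$ such that

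$$
\zeta(A^*\mu)-\mu(\alpha b-\beta)+\alpha(v-\eta)-\beta R\ge m\quad\text{for all }\mu\in\mathcal M.
$$

Scaling $\mu$ shows that $\alpha b-\beta\in G(\zeta)$, and taking $\mu=0$ shows that $\alpha(v-\eta)-\beta R\ge m$. For $\lambda\in K$ we conclude that $\ell_\zeta(\lambda)\ge\lambda(\alpha b-\beta)\ge m$.

(b) We claim that for every $\xi\in X^{**}$ there is $\xi'\in X^{**}$ with

$$
(14)\qquad p(\xi'-y)+\kappa\,d(\xi,X)\le p(\xi-y)\quad\text{for all }y\in X.
$$

For $f\in Q$ define

$$
w(f):=\inf\{\xi(c)-\ell_\xi(\lambda)\mid\lambda\in K,\ c-A^*\lambda=f\}.
$$

This function is bounded, and it is convex because $\ell_\xi$ is affine on $K$. A measure $\lambda\in K$ with $A^*\lambda=c$ belongs to $\Lambda_\eta(\pi)$, so (12) gives $w(0)\ge\kappa\,d(\xi,X)$. Applying (13) to $\zeta=\xi-y$, and using $\ell_{\xi-y}(\lambda)=\ell_\xi(\lambda)-\lambda(Ay)$, we get $w(f)\le f(y)+p(\xi-y)$.

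Since $0$ is interior to $Q$, the function $w$ has a subgradient $\xi'\in X^{**}$ at $0$. Therefore

$$
\kappa\,d(\xi,X)+\xi'(f)\le w(f)\le f(y)+p(\xi-y)\quad\text{for all }f\in Q,\ y\in X.
$$

Subtracting $f(y)$ and taking the supremum over $f$ yields (14).

(c) Fix $\xi$. The set $E$ of all $\xi'$ satisfying (14) is nonempty and weak* compact. The weak* lower semicontinuous function $p$ thus attains its minimum over $E$ at some $\zeta$. Applying (b) to $\zeta$, we obtain $\zeta'\in E$ with $p(\zeta')\le p(\zeta)-\kappa\,d(\zeta,X)$. Hence $\zeta\in X$, and $x:=\zeta$ satisfies (8).

For the "if" part, let $p$ be an L-gauge defined by $Q$. Take $T:=Q$ with the weak* topology, and choose $e\in X$ and $c\in X^*$ with $\|e\|=\|c\|=c(e)=1$. Consider

$$
\pi:\quad\text{Inf }c(x)\quad\text{s.t.}\quad c(x)-f\big(x-c(x)e\big)\ge-|f(e)|,\ f\in Q.
$$

The point $e$ is a Slater point. If $c(h)\le\varepsilon$ and $Ah\ge-\varepsilon$, then $|c(h)|\le\varepsilon$ and $p(h-c(h)e)\le2\varepsilon$. This is impossible for unit vectors $h$ when $\varepsilon$ is small, so $\rho_D(\pi)>0$. The origin is feasible, and the constraint $f=0$ shows that $v=0$.

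Let $\lambda\in\Lambda_\eta(\pi)$, and let $\bar f:=\int f\,d\lambda(f)$ in the weak* sense. Then $A^*\lambda=(\|\lambda\|+\bar f(e))c-\bar f$. Evaluating at $e$ gives $|\,\|\lambda\|-1|\le\eta$. The inequality $\lambda(b)\ge-\eta$ gives $|\bar f(e)|\le\eta$. Consequently $\|\bar f\|\le3\eta$.

Let $d(\xi,X)=1$. After a translation by an element of $X$, we may suppose that $\xi(c)=0$ and $\|\xi\|\le4$. Take $x$ as in (8). Since $p(x)\le p(\xi)$, we have $\|x\|\le N$ for a constant $N$ that depends only on $p$.

Let $g\in G(\xi)$. By Lemma 1(i), $\xi(f)\le-g(f)$ on $Q$. As $g$ is continuous, the weak* closure of the convex set $\{(f,s)\mid f\in Q,\ s\le\xi(f)\}$ lies in $\{(f,s)\mid f\in Q,\ s\le-g(f)\}$. Fix $f_0\in Q$ and $s_0>-g(f_0)$, and separate $(f_0,s_0)$ strictly from this closure. The separating hyperplane is not vertical, since $f_0\in Q$. We obtain $y\in X$ and $\beta\in\mathbb R$ with

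$$
\xi(f)\le f(y)+\beta\ \text{ for all }f\in Q,\qquad f_0(y)+\beta<s_0 .
$$

By (8), $\beta\ge p(\xi-y)\ge f_0(x-y)+\kappa$, so $s_0>f_0(x)+\kappa$. This proves that $-g(f)\ge f(x)+\kappa$ on $Q$. Integrating, we find

$$
\Gamma(\lambda,\xi)\ge-\xi(\bar f)+\bar f(x)+\kappa\|\lambda\|\ge\kappa(1-\eta)-3\eta(4+N).
$$

Hence $\gamma(\pi)\ge\kappa$, and $\pi$ is stably solvable by Theorem 2. □

## 6. Examples and counterexamples

The first example shows that $\delta_u$ can lie strictly between $0$ and $\rho$, and that it depends on the topology of the index set.

*Example* 1. On $X=\ell_1$ consider

$$
\pi:\quad\text{Inf }x_1\quad\text{s.t.}\quad\sum_kt_kx_k\ge-1,\ t\in\Delta=\{-1,1\}^{\mathbb N}.
$$

Here $F=B$, and (4) and (5) give $\rho(\pi)=1$. The analogous problem in $\mathbb R^n$, with the $\ell_1$ norm, has $\delta_u=1$ by (3). If $\Delta$ is treated as an unstructured set, then $\delta_u(\pi)=0$ by Theorem 1(ii). We show that $\delta_u(\pi)=1/3$ when $\Delta$ has its product topology.

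Let $\varepsilon:=\delta(\pi_1,\pi)<1/3$. Then $\pi_1\in\Omega$. If $\lambda$ is an optimal multiplier of $\pi_1$, evaluating $A_1^*\lambda=c^1$ at the first unit vector gives $\|\lambda\|\ge(1-\varepsilon)/(1+\varepsilon)$.

Let $\zeta\in c_0^\perp$ have norm one. Its infimum over every nonempty open subset of $\Delta$ is $-1$. So any continuous $g$ with $g(t)\le\zeta(a^1_t)$ for all $t$ satisfies $g\le-(1-\varepsilon)$. Since $\zeta(c^1)\ge-\varepsilon$,

$$
\gamma_{A_1}(\lambda)\ge\frac{(1-\varepsilon)^2}{1+\varepsilon}-\varepsilon=\frac{1-3\varepsilon}{1+\varepsilon}>0 .
$$

Thus $\pi_1\in\Pi_s$ by Lemma 1(v).

For $1/3<\varepsilon<1$, keep $b$ and take

$$
a^1_t:=\big((1+\varepsilon)t_1,(1-\varepsilon)t_2,(1-\varepsilon)t_3,\dots\big),\qquad c^1:=\big(1-\varepsilon,\tfrac12\varepsilon,\tfrac23\varepsilon,\tfrac34\varepsilon,\dots\big).
$$

The feasible set is given by $(1+\varepsilon)|x_1|+(1-\varepsilon)\sum_{k\ge2}|x_k|\le1$. Since $\varepsilon/(1-\varepsilon)>(1-\varepsilon)/(1+\varepsilon)$, the optimal value is $-\varepsilon/(1-\varepsilon)$, and it is not attained.

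The next two examples concern the hypotheses of Theorem 1(ii).

*Example* 2. Neither $c$ alone nor $b$ alone suffices. In Example 1, every $c^1$ with $\|c^1-c\|\le1/2$ attains its minimum on $F$ at $(-1,0,0,\dots)$. On $X=c_0$, the problem of minimizing $x_1$ subject to $\pm x_k\ge-1$, $k\in\mathbb N$, remains solvable under every perturbation of the right-hand side of size less than one. Indeed, a multiple of the first unit vector is always optimal.

*Example* 3. In the unstructured case, the boundedness of the coefficients cannot be dropped. On $\ell_1$, minimize $x_1$ subject to

$$
j\sum_kt_kx_k\ge-j-1,\qquad (t,j)\in\Delta\times\mathbb N .
$$

After any perturbation of size at most $1/2$, the points of $B$ still satisfy all the constraints, and every other point violates one with large $j$. So the feasible set is still $B$, and the perturbed problem is solvable by Example 2.

Finally, weak sequential completeness is not sufficient in Theorem 1(iii).

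*Example* 4. The space $X=\ell_2(\ell_1)$ is weakly sequentially complete, but it has no L-gauge. Let $e_{k,j}$ be the $j$th unit vector of the $k$th summand, and let $\xi_k$ be a weak* cluster point of $(e_{k,j})_j$. Then $d(\xi_k,X)=1$.

Suppose that $p$ satisfies (8), and let $x_k$ correspond to $\xi_k$. By weak* lower semicontinuity, for every $z\in X$ there is $j$ with $p(e_{k,j}+z)\ge p(x_k+z)+\kappa/2$. Replacing the terms of $x_1+\dots+x_m$ one at a time, we find indices with

$$
p(e_{1,j_1}+\dots+e_{m,j_m})\ge m\kappa/2 .
$$

This vector has norm $\sqrt m$, which gives a contradiction for large $m$.

## 7. Relation to earlier results

For $X=\mathbb R^n$ and solvable $\pi$, the origin is not interior to $H$ and belongs to $Z^-$. Hence $\rho_P(\pi)=d(0,bd(H))$ and $\rho_D(\pi)=d(0,bd(Z^-))$, and Theorem 1(i) recovers [5, Thm. 2] for bounded coefficients and the distance (2). Proposition 2(i) and Theorem 1(i) are routine extensions, close to Renegar's results in normed spaces [13], [14], where reflexivity is used as a sufficient condition. Theorem 1(ii) is the converse in a strong form: in the unstructured case, reflexivity is necessary for even one problem to have a positive distance to unsolvability.

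The closest results in Banach space theory keep the feasible set fixed and move only the functional. Acosta and Ruiz Galán [2] and Jiménez Sevilla and Moreno [10] derive reflexivity from an open set of norm attaining functionals, under additional hypotheses on the norm or with a weaker topology on the dual. Delbaen and Orihuela [6] obtain theorems of James type from attainment on Mackey open sets. Acosta and Kadets [1] construct, on every nonreflexive space, a particular equivalent norm whose norm attaining functionals have empty interior. In Theorem 1(ii) the system is given in advance, no geometric condition is imposed on $X$, and all the perturbations are small in norm. What makes this possible is the freedom to move the right-hand side, which enters through Theorem 2 and Lemma 3.

Condition (8) is a nonlinear and asymmetric relaxation of L-embeddedness. Semicontinuous envelopes of bidual elements on the dual ball, which underlie the "if" part of Theorem 6, are a familiar tool from Godefroy's work on L-embedded spaces; see [8, Chap. IV].

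Two questions remain open. For continuous problems on nonreflexive spaces, we have determined when $\delta_u$ is positive and computed $\delta_u^c$, but we have no general formula for $\delta_u$ itself. We also do not know whether a space with an L-gauge must have a symmetric one.
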